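# PHASE TRANSITIONS OF THE AUGMENTED LAGRANGIAN METHOD ON GAUSSIAN DEGENERATE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast convergence of the augmented Lagrangian method and of stabilized SQP (sSQP) on degenerate problems is usually proved by assuming that the dual iterates approach a good Lagrange multiplier. We determine when this happens for the augmented Lagrangian method on large random problems. The objective and the $l=O(n^2)$ equality constraints are Gaussian quadratic forms in $n$ variables, and $a\|x\|^2/2$ is added to the objective. With probability tending to one, for all penalty parameters and all choices of local minimizers in the subproblems, there are three phases with explicit boundaries. In the first, the starting multiplier already satisfies the second-order sufficient condition. In the second, the dual sequence converges to a critical multiplier, on a time scale of $1+l/n$ iterations. In the third, it does not converge. For $a=0$ the last two phases meet at $l=n^2/4$.

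If $\lim l/n>2$, then sSQP steps that minimize their subproblems, with the Hessian possibly shifted by a multiple of the identity, converge at best linearly in the third phase. If $a<2$, every algorithm needs at least a constant times $n$ evaluations of the Jacobian and the Lagrangian Hessian to find a multiplier satisfying second-order conditions. A local version of the three phases holds for general smooth equality-constrained problems with Gaussian second derivatives and large penalties, with "critical" replaced by "nearly critical".

**Key words:** augmented Lagrangian; stabilized sequential quadratic programming; critical multiplier; relaxation method; random matrix; phase transition.

**AMS subject classifications:** 65K05, 90C30, 60B20.

# 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

with twice differentiable $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and let $\nabla$ denote differentiation in $x$. A feasible point $\bar x$ is stationary if its multiplier set $\mathcal M(\bar x)=\{\lambda\mid\nabla L(\bar x,\lambda)=0\}$ is nonempty. The constraints are degenerate if this affine set has positive dimension.

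For $\lambda\in\mathcal M(\bar x)$, let $H(\lambda)$ be the compression of $\nabla^2L(\bar x,\lambda)$ to $\ker h'(\bar x)$, and let $\theta(\lambda)$ be its smallest eigenvalue. The second-order sufficient condition (SOSC) means that $\theta(\lambda)>0$. The multiplier is *critical* if $H(\lambda)$ is singular.

The augmented Lagrangian (Aug-L) method obtains $x^{k+1}$ by minimizing $L_{\sigma_k}(\cdot,\lambda^k)$, where $\sigma_k>0$ is the inverse penalty parameter, and then updates the multiplier:

$$L_\sigma(x,\lambda)=L(x,\lambda)+\frac1{2\sigma}\|h(x)\|^2,\qquad \lambda^{k+1}=\lambda^k+\frac1{\sigma_k}h(x^{k+1}). \tag{1.2}$$

The stabilized SQP (sSQP) method [24] computes its step $(\xi,\eta)$ at $(x,\lambda)$ from the quadratic program

$$\begin{array}{ll}\text{minimize}&\langle f'(x),\xi\rangle+\frac12\langle(\nabla^2L(x,\lambda)+\omega I)\xi,\xi\rangle+\frac\sigma2\|\lambda+\eta\|^2\\ \text{subject to}&h(x)+h'(x)\xi-\sigma\eta=0.\end{array} \tag{1.3}$$

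The pure method has $\omega=0$. Positive $\omega$ is used to make the subproblem convex.

Both methods converge fast when started near a solution and a multiplier satisfying SOSC [8, 9]; see [12, 25] for recent developments. Noncriticality suffices if stationary points of the subproblems are accepted in place of minimizers [14, 16]. Globalized methods inherit hypotheses of this kind [10, 17]. In particular, Izmailov, Solodov and Uskov [17] combine the two methods, and obtain a superlinear rate provided the dual sequence converges to such a multiplier. They caution that both methods can be attracted to critical multipliers from large sets of starting points, and they assess the effect by experiments on small problems.

It is therefore natural to ask how often the hypothesis holds. Scenarios of dual behavior are examined in [13, 15, 18], and local attraction of Newton's method to critical multipliers is proved in [19]. Anitescu [4] constructed a problem with quadratic growth for which no augmented Lagrangian has a positive semidefinite Hessian. To our knowledge, no theorem says which behavior is typical.

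We answer this question for the Gaussian version of the fully quadratic problems of [19]:

$$f(x)=\tfrac12\langle(aI+W_0)x,x\rangle,\qquad h_i(x)=\tfrac12\langle W_ix,x\rangle,\quad i=1,\dots,l. \tag{1.4}$$

Here $a\in\mathbb R$, and the $W_i$ are independent copies of the GOE matrix $W=(G+G^{\rm T})/\sqrt{2n}$, where $G$ has independent standard normal entries. Let $\mu$ be the semicircle law, with density $\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$, and set

$$\psi(z)=\int\max\{0,t-z\}^2\,d\mu(t),\qquad \alpha_*(a)=\inf_{0\le u<1}\frac{\psi(au)}{1-u^2}. \tag{1.5}$$

The threshold $\alpha_*(a)$ equals $1/2$ for $a\le0$, lies in $(0,1/2)$ for $0<a<2$, and vanishes for $a\ge2$. We let $n\to\infty$, with nonrandom starting multipliers $\lambda^0$, and assume that

$$2l/n^2\to\alpha\in[0,\infty),\qquad l/n\to\beta\in[0,\infty],\qquad\|\lambda^0\|\to\rho\in[0,\infty). \tag{1.6}$$

Our main result, Theorem 3.1, gives the following description of the Aug-L method when its subproblems are solved exactly to local minimizers.

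| Phase | Parameters | Dual sequence |
|---|---|---|
| I | $a>2\sqrt{1+\rho^2}$ | stays at $\lambda^0$, which satisfies SOSC |
| II | $a<2\sqrt{1+\rho^2}$, and either $a>2$ or $\alpha>\alpha_*(a)$ | converges to a critical multiplier |
| III | $\alpha<\alpha_*(a)$ | does not converge |

Thus the method reaches a noncritical multiplier only if it starts at one satisfying SOSC, and no rule for the penalty parameter changes this. For every $\beta>0$, each phase contains problems having the origin as their unique solution.

We also prove limits on what other methods can do. Proposition 3.1 bounds from below the work needed to reach a multiplier with $\theta\ge0$. For $\beta>2$, Theorem 3.2 shows that until this work is done, steps that minimize (1.3) are at best linearly convergent. Section 4 treats general smooth problems locally, allowing any constraint Jacobian and inexact subproblems.

The analysis starts from the observation that, for fully quadratic problems, the Aug-L method is an instance of the relaxation method of Agmon [1] and Motzkin and Schoenberg [20]. The Fejér monotonicity argument that follows is classical [6]. The number $n^2/4$ is known as the asymptotic statistical dimension of the semidefinite cone [2], and Gaussian comparison is a standard way of locating such feasibility thresholds; see [5] for a related semidefinite problem. Gaussian conditioning has been used for query lower bounds in, for example, [21].

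We end this section with some notation. Put $s(\lambda)=\sqrt{1+\|\lambda\|^2}$, $N=1+l/n$ and $a_+=\max\{0,a\}$. For a symmetric matrix $Z$, we write $\|Z\|$ and $\|Z\|_F$ for the spectral and Frobenius norms, and $Z_-$ for the negative part. The *growth condition* holds at $\bar x$ if there are $\gamma>0$ and $\kappa\ge0$ such that

$$f(x)-f(\bar x)+\kappa\|h(x)\|\ge\frac\gamma2\|x-\bar x\|^2 \tag{1.7}$$

near $\bar x$. Along Aug-L iterates we write

$$\Delta^k=\lambda^{k+1}-\lambda^k,\qquad t_k=\|x^{k+1}-\bar x\|^2/\sigma_k.$$

# 2 The methods and their convergence properties for fully quadratic problems

In this section $f(x)=\frac12\langle A_0x,x\rangle$ and $h_i(x)=\frac12\langle A_ix,x\rangle$, with arbitrary symmetric matrices, and $\bar x=0$. Then $\mathcal M(0)=\mathbb R^l$ and $H(\lambda)=A_0+\sum_i\lambda_iA_i$. The function $\theta$ is concave. Define

$$\mathcal M_+=\{\lambda\mid\theta(\lambda)\ge0\},\qquad b=2\max_{\|x\|=1}\|h(x)\|,\qquad\nu=2\min_{\|x\|=1}\|h(x)\|.$$

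By symmetry of the matrices, $b=\max_{\|v\|=1}\|\sum_iv_iA_i\|$. Hence $\|h'(x)\|\le b\|x\|$.

A *run* is any sequence obeying (1.2), with arbitrary $\sigma_k>0$, in which $x^{k+1}$ satisfies the first- and second-order necessary conditions for minimizing $L_{\sigma_k}(\cdot,\lambda^k)$. These conditions are

$$H(\lambda^{k+1})x^{k+1}=0,\qquad H(\lambda^{k+1})+\frac1{\sigma_k}h'(x^{k+1})^{\rm T}h'(x^{k+1})\succeq0. \tag{2.1}$$

By homogeneity, (1.7) holds everywhere if it holds near zero. In that case zero is the unique solution of (1.1), the subproblems are coercive, and runs exist. If SOSC holds with some $\hat\lambda$, then (1.7) holds with $\kappa=\|\hat\lambda\|$.

The first relation in (2.1) has a geometric meaning. If $h(x^{k+1})\ne0$, then $\lambda^{k+1}$ is the projection of $\lambda^k$ onto the halfspace $\{\lambda\mid\langle H(\lambda)x^{k+1},x^{k+1}\rangle\ge0\}$. So the dual iteration is a relaxation method for the linear inequalities describing $\mathcal M_+$. The substitution $x=\sqrt\sigma\,z$ shows that the possible dual sequences do not depend on the penalty parameters.

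For every $\tilde\lambda\in\mathbb R^l$, the first relation in (2.1) gives

$$2\langle\tilde\lambda-\lambda^{k+1},\Delta^k\rangle=\frac1{\sigma_k}\langle H(\tilde\lambda)x^{k+1},x^{k+1}\rangle, \tag{2.2}$$

and therefore

$$\|\lambda^{k+1}-\tilde\lambda\|^2=\|\lambda^k-\tilde\lambda\|^2-\|\Delta^k\|^2-\frac1{\sigma_k}\langle H(\tilde\lambda)x^{k+1},x^{k+1}\rangle. \tag{2.3}$$

The second relation gives

$$\theta(\lambda^{k+1})\ge-b^2t_k. \tag{2.4}$$

We first consider problems for which some multiplier satisfies SOSC.

**Proposition 2.1** *Let $\gamma=\theta(\hat\lambda)>0$ for some $\hat\lambda$, and consider any run.*

*(a) If $\theta(\lambda^0)>0$, then $x^k=0$ and $\lambda^k=\lambda^0$ for all $k\ge1$.*

*(b) If $\theta(\lambda^0)\le0$, then $\{\lambda^k\}$ converges to a critical multiplier $\lambda^\infty\in\mathcal M_+$. Set $R=\|\lambda^0-\hat\lambda\|$, $\bar\nu=\max\{\nu,\gamma/R\}$ and $\Gamma=2Rb^2/(\gamma\bar\nu)$. Then*

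$$\max\{\|\lambda^k-\lambda^\infty\|,\ \bar\nu t_k\}\le2R(1+\Gamma^{-2})^{-k/2}.$$

**Proof.** For (a), take $k=0$ and $\tilde\lambda=\lambda^0$ in (2.2). The left-hand side is nonpositive, so $x^1=0$ and $\lambda^1=\lambda^0$. The argument then repeats.

For (b), let $d_k=\operatorname{dist}(\lambda^k,\mathcal M_+)$. By (2.3), the distance from $\lambda^k$ to each point of $\mathcal M_+$ is nonincreasing, and

$$d_{k+1}^2\le d_k^2-\|\Delta^k\|^2. \tag{2.5}$$

Relation (2.2) with $\tilde\lambda=\hat\lambda$ gives $\gamma t_k\le2R\|\Delta^k\|$, and (1.2) gives $\nu t_k\le2\|\Delta^k\|$. Thus

$$\bar\nu t_k\le2\|\Delta^k\|\le2d_k.$$

At each iteration, either $x^{k+1}=0$ and the multiplier is unchanged, or $H(\lambda^{k+1})$ is singular. Hence $\theta(\lambda^k)\le0$ for all $k$.

Put $e=-\theta(\lambda^{k+1})$. By concavity, the point $\lambda^{k+1}+\frac e{e+\gamma}(\hat\lambda-\lambda^{k+1})$ lies in $\mathcal M_+$. Using (2.4), we get

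$$d_{k+1}\le Re/\gamma\le Rb^2t_k/\gamma\le\Gamma\|\Delta^k\|.$$

Together with (2.5), this yields $d_k\le R(1+\Gamma^{-2})^{-k/2}$.

All iterates from the $k$th on lie within $d_k$ of the projection of $\lambda^k$ onto $\mathcal M_+$. So the sequence converges to some $\lambda^\infty\in\mathcal M_+$, and $\|\lambda^k-\lambda^\infty\|\le2d_k$. Since $\theta(\lambda^k)\le0$, we have $\theta(\lambda^\infty)=0$. ∎

When $\mathcal M_+$ is empty, the relaxation method is being applied to an inconsistent system.

**Proposition 2.2** *Let (1.7) hold, and let $\theta(\lambda)\le-\delta s(\lambda)$ for all $\lambda$, where $\delta>0$. Set $R=\max\{\|\lambda^0\|,\,b^2\kappa^2/(\gamma\delta)\}$. Then every run satisfies, for all $k$,*

$$\|\lambda^k\|\le R,\qquad\frac\delta{b^2}\le t_k\le\frac{R^2+\kappa^2}\gamma,\qquad\|\Delta^k\|\ge\frac{\gamma\delta}{2b^2(\kappa+R)}.$$

**Proof.** By (2.4), $b^2t_k\ge\delta s(\lambda^{k+1})\ge\delta$. From (2.3) with $\tilde\lambda=0$ and from (1.7),

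$$\|\lambda^{k+1}\|^2\le\|\lambda^k\|^2-\|\Delta^k\|^2+2\kappa\|\Delta^k\|-\gamma t_k\le\|\lambda^k\|^2+\kappa^2-\gamma t_k.$$

If $\|\lambda^{k+1}\|>\|\lambda^k\|$, then $t_k<\kappa^2/\gamma$, and so $\|\lambda^{k+1}\|\le b^2t_k/\delta\le R$. This proves the bound on $\lambda^k$. The displayed inequality then gives the upper bound on $t_k$.

Finally, $L(x^{k+1},\lambda^{k+1})=0$ by (2.1). Hence (1.7) implies $\gamma t_k/2\le(\kappa+R)\|\Delta^k\|$. ∎

We turn to sSQP. A *convex sSQP step* from $(x,\lambda)$ replaces $x$ by $x+\tau\xi$, where $\tau\in[0,1]$ and $(\xi,\eta)$ is a minimizer of (1.3) for some $\sigma>0$ and $\omega\ge0$. For equality-constrained problems, every primal step of [17, Algorithm 2.1], inner or outer, has this form if its subproblems are solved to minimizers and its Hessians are modified by the rule [17, (4.1)].

**Lemma 2.1** *If $\nu>0$ and $\theta(\lambda)<0$, then every convex sSQP step from $(x,\lambda)$ satisfies*

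$$\|x+\tau\xi\|\ge\frac{\nu^2}{4b^2}\,\frac{|\theta(\lambda)|}{\|H(\lambda)\|}\,\|x\|.$$

**Proof.** Let $x\ne0$, and set

$$M=h'(x)^{\rm T}h'(x)/\sigma,\qquad B=H(\lambda)+\omega I+M,\qquad D=\omega I+M/2.$$

Eliminate $\eta$ from (1.3) and use $h(x)=h'(x)x/2$. The optimality conditions become $B\succeq0$ and $Bz=Dx$, where $z=x+\xi$.

Put $m=\omega+b^2\|x\|^2/\sigma$ and $q=\nu^2/(2b^2)$. Since $B\succeq0$, we have $m\ge|\theta(\lambda)|$. Moreover,

$$\|B\|\le\|H(\lambda)\|+m,\qquad\langle Dx,x\rangle\ge qm\|x\|^2,\qquad qm\|x\|\le\|Dx\|\le m\|x\|.$$

Also $\langle Dx,z\rangle=\langle Bz,z\rangle\ge\|Dx\|^2/\|B\|$. Taking the inner product of $x+\tau\xi=(1-\tau)x+\tau z$ with $Dx/\|Dx\|$, we obtain

$$\|x+\tau\xi\|\ge\left(1-\tau+\frac{\tau m}{\|H(\lambda)\|+m}\right)q\|x\|\ge\frac{|\theta(\lambda)|}{2\|H(\lambda)\|}\,q\|x\|.\qquad∎$$

# 3 On the behavior of the methods for random problems

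We now consider (1.4) under (1.6). The abbreviation w.h.p. means "with probability tending to one". The positive constants $c$ and $C$ may change from line to line and do not depend on $n$. Set

$$W(y)=\sum_{i=0}^ly_iW_i\quad(y\in\mathbb R^{l+1}),\qquad\mathcal A(X)=(\langle W_i,X\rangle)_{i=1}^l.$$

Thus $H(\lambda)=aI+W(1,\lambda)$ and $h(x)=\frac12\mathcal A(xx^{\rm T})$.

We collect the probabilistic facts that will be used. For a fixed unit vector $y$, the matrix $W(y)$ is GOE. Its empirical spectral law tends to $\mu$, and its extreme eigenvalues tend to $\pm2$, in probability [3]. In particular, $n^{-1}\|(zI+W)_-\|_F^2\to\psi(z)$. Next, w.h.p.,

$$\|W(y)\|_F\le C\sqrt n\,\|y\|,\qquad\|W(y)\|\le C\sqrt N\,\|y\|\qquad\text{for all }y. \tag{3.1}$$

The first bound is the usual norm estimate for a Gaussian matrix [23], because the $\sqrt{n/2}\,W_i$ are standard Gaussian vectors in the space of symmetric matrices. The second follows from the concentration bound $\mathbb P(\|W\|>3+t)\le e^{-nt^2/4}$, valid for large $n$, and a $1/2$-net of the unit sphere with at most $5^{l+1}$ points. It implies that $b\le C\sqrt N$.

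By the restricted isometry theorem [7, Theorem 2.3], there is an absolute constant $c_1\in(0,1)$ such that, w.h.p.,

$$\tfrac12\|X\|_F\le\sqrt{n/(2l)}\,\|\mathcal A(X)\|\le2\|X\|_F\quad\text{for all symmetric }X\text{ of rank at most }c_1l/n. \tag{3.2}$$

The last tool is Gordon's inequality [11], in the form given in [22, Theorem 3(i)]. Let the matrix $\mathbf G$ and the vectors $g,g'$ have independent standard normal entries. Let $u,v$ range over compact sets, and let $\varphi$ be continuous. Then

$$\mathbb P\Big(\min_u\max_v\,[\langle v,\mathbf Gu\rangle+\varphi(u,v)]<t\Big)\le2\,\mathbb P\Big(\min_u\max_v\,[\|u\|\langle g,v\rangle+\|v\|\langle g',u\rangle+\varphi(u,v)]\le t\Big).$$

We need two special cases. Let $S$ be a compact set of symmetric matrices of unit Frobenius norm, let $r\ge0$, and let $Z$ be independent of $W_1,\dots,W_l$. Let the GOE matrix $W$ and the standard Gaussian vector $g\in\mathbb R^l$ be independent of everything else, and put $\chi=\sqrt{2/n}\,\|g\|$. Then

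$$\mathbb P\Big(\min_{X\in S}\,[\langle Z,X\rangle+r\|\mathcal A(X)\|]<t\Big)\le2\,\mathbb P\Big(\min_{X\in S}\langle Z+rW,X\rangle+r\chi\le t\Big), \tag{3.3}$$

$$\mathbb P\Big(\min_{\|v\|=r}\max_{X\in S}\langle Z+W(0,v),X\rangle<t\Big)\le2\,\mathbb P\Big(\max_{X\in S}\langle Z+rW,X\rangle-r\chi\le t\Big). \tag{3.4}$$

In probability, $\chi^2/n\to\alpha$. Also $\chi^2\to2\beta$ if $\beta<\infty$, and $\chi^2/N\to2$ if $\beta=\infty$.

The first lemma decides which of Propositions 2.1 and 2.2 is relevant.

**Lemma 3.1** *(a) If $a>2$ or $\alpha>\alpha_*(a)$, then w.h.p. there exists $\hat\lambda$ with $\|\hat\lambda\|\le C$ and $\theta(\hat\lambda)\ge c$.*

*(b) If $\alpha<\alpha_*(a)$, then w.h.p. $\theta(\lambda)\le-c\,s(\lambda)$ for all $\lambda$.*

**Proof.** (a) If $a>2$, take $\hat\lambda=0$. Otherwise choose $u\in(0,1)$ and $\delta>0$ such that $\psi(au-\delta)<\alpha r^2$, where $r=\sqrt{1-u^2}$. Apply (3.3) with $Z=(au-\delta)I+uW_0$, and with $S$ the set of positive semidefinite matrices of unit norm. Since $uW_0+rW$ is GOE,

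$$\frac1{\sqrt n}\Big(\min_{X\in S}\langle Z+rW,X\rangle+r\chi\Big)\ge\frac{r\chi-\|(Z+rW)_-\|_F}{\sqrt n}\to r\sqrt\alpha-\sqrt{\psi(au-\delta)}>0.$$

So w.h.p. $\max_{\|v\|\le r}\langle Z+W(0,v),X\rangle>0$ for every $X\succeq0$ of trace one. The minimax theorem provides $v$ with $\|v\|\le r$ and $Z+W(0,v)\succ0$. Then $\hat\lambda=v/u$ satisfies $\theta(\hat\lambda)\ge\delta/u$.

(b) Here $a<2$, so $\psi(a)>0$. Consequently the continuous function

$$u\mapsto\sqrt{\psi(au)}-\sqrt{\alpha(1-u^2)}$$

is positive on all of $[0,1]$. Let $3\delta$ be its minimum.

Fix $u\in[0,1]$. Apply (3.4) with $r=\sqrt{1-u^2}$, $Z=auI+uW_0$, and $S$ the set of negative semidefinite matrices of unit norm. For any symmetric $Y$ we have $\max_{X\in S}\langle Y,X\rangle\le\|Y_-\|_F$, with equality if $Y_-\ne0$. It follows that, w.h.p.,

$$\|(auI+W(u,v))_-\|_F\ge2\delta\sqrt n\quad\text{whenever }\|v\|=\sqrt{1-u^2}.$$

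By (3.1), the left-hand side is $C\sqrt n$-Lipschitz in $(u,v)$. A fixed, sufficiently fine grid of values of $u$ therefore gives the lower bound $\delta\sqrt n$ for all unit vectors $(u,v)$ with $u\ge0$. Take $(u,v)=(1,\lambda)/s(\lambda)$. Then $\|H(\lambda)_-\|_F\ge\delta\sqrt n\,s(\lambda)$, and hence $\theta(\lambda)\le-\delta s(\lambda)$. ∎

The growth condition requires far fewer constraints than the existence of a multiplier satisfying SOSC. We shall verify it when

$$\beta>2,\qquad\text{or}\qquad\beta\le2\ \text{ and }\ a>\sqrt{4-2\beta}. \tag{3.5}$$

**Lemma 3.2** *Under (3.5), w.h.p. (1.7) holds with $\gamma\ge c$ and $\kappa\le C/\sqrt N$. If $\beta>2$, then w.h.p. $\nu\ge c\sqrt N$.*

**Proof.** Apply (3.3) with $S=\{xx^{\rm T}\mid\|x\|=1\}$, $Z=aI+W_0$ and $r=\kappa$. The minimum on the left is $2\min_{\|x\|=1}(f(x)+\kappa\|h(x)\|)$.

If $\beta<\infty$, the quantity on the right tends to $a-2\sqrt{1+\kappa^2}+\kappa\sqrt{2\beta}$. The supremum of this limit over $\kappa\ge0$ is $a-\sqrt{4-2\beta}$ for $\beta\le2$, and is infinite for $\beta>2$. Under (3.5), some fixed $\kappa$ therefore makes it positive. If $\beta=\infty$, take $\kappa=(|a|+2)/\sqrt N$. The limit is then $a-2+\sqrt2(|a|+2)>0$.

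For the bound on $\nu$, take $Z=0$ and $r=1$. The quantity on the right is then $\chi-2+o(1)$. ∎

Our next aim is to show that $\mathcal M_+$ is hard to reach even when it is nonempty. Let $\mathcal N(Z,z)$ be the number of eigenvalues of $Z$ that are at most $-z$. By the Courant–Fischer theorem, if $\langle(Z'-Z)x,x\rangle\le\varepsilon\|x\|^2$ on a subspace of codimension at most $r$, then

$$\mathcal N(Z',z-\varepsilon)\ge\mathcal N(Z,z)-r. \tag{3.6}$$

For $\varepsilon>0$, one can always take $r=\|Z'-Z\|_F^2/\varepsilon^2$.

**Lemma 3.3** *If $0\le z<2$ and $0<q<\mu([z,2])$, then $\mathbb P(\mathcal N(W,z)<qn)\le e^{-cn^2}$ for large $n$.*

**Proof.** Choose a Lipschitz function $\varphi$ with values in $[0,1]$ that vanishes on $[-z,\infty)$ and satisfies $\int\varphi\,d\mu>q$. Then $\mathcal N(W,z)\ge\operatorname{tr}\varphi(W)$, and $n^{-1}\mathbb E\operatorname{tr}\varphi(W)\to\int\varphi\,d\mu$. By the Hoffman–Wielandt inequality, $\operatorname{tr}\varphi(W)$ is a Lipschitz function of $G$, with a constant independent of $n$. Gaussian concentration gives the claim. ∎

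We use two measures of work. The first counts multiplier updates of the form

$$\lambda\mapsto\lambda+h'(x)v,\qquad x,v\in\mathbb R^n. \tag{3.7}$$

The vectors $x$ and $v$ may be computed in any way. Since $h(x)=h'(x)x/2$, this covers the Aug-L and sSQP updates, with any parameters and stepsizes.

The second measure counts *evaluations*. An evaluation at $(x,\lambda)$ returns $f(x)$, $h(x)$, $f'(x)$, $h'(x)$ and $\nabla^2L(x,\lambda)$. We regard the output of an algorithm as its last evaluation point.

**Proposition 3.1** *In each of the following cases there is $c>0$ such that, w.h.p., all the indicated multipliers satisfy*

$$\theta(\lambda)\le-c\,s(\lambda),\qquad\operatorname{dist}(\lambda,\mathcal M_+)\ge c. \tag{3.8}$$

*(a) $a<2\sqrt{1+\rho^2}$, and $\lambda$ is obtainable from $\lambda^0$ by at most $cl/n$ updates (3.7).*

*(b) $a<2$, and $\lambda$ occurs in the first $pn$ evaluations of a given, possibly randomized, algorithm that accesses the data only through evaluations. Here $p$ is any fixed number with $0<p<\mu([a_+,2])$.*

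**Proof.** It suffices to show that $\mathcal N(H(\lambda),c\,s(\lambda))\ge cn$. This gives the first inequality in (3.8). It also shows that $H(\lambda)$ is at Frobenius distance at least $c^{3/2}\sqrt n$ from the semidefinite cone, so the second inequality follows from (3.1) after decreasing $c$.

(a) Choose $\varepsilon\in(0,1/2)$ such that $a_+<(2-2\varepsilon)s_0$, where $s_0=(1-\varepsilon)\sqrt{1+\rho^2}$. Fix $0<q<\mu([2-\varepsilon,2])$. We shall choose a small $\delta>0$, and after it a small $c_0\in(0,c_1/2)$. Let $r=\lfloor c_0l/n\rfloor$.

We have $h'(x)v=\frac12\mathcal A(xv^{\rm T}+vx^{\rm T})$. So after at most $c_0l/(2n)$ updates, $\lambda-\lambda^0$ is the image under $\mathcal A$ of a symmetric matrix of rank at most $r$. For all such $\lambda$, with $y=(1,\lambda)/s(\lambda)$, we claim that

$$s(\lambda)\ge s_0,\qquad\mathcal N(W(y),2-2\varepsilon)\ge qn/3. \tag{3.9}$$

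This is enough, because $H(\lambda)=aI+s(\lambda)W(y)$ then has at least $qn/3$ eigenvalues not exceeding $-(2-2\varepsilon-a_+/s_0)s(\lambda)$.

For $\lambda=\lambda^0$ the claim follows from Lemma 3.3. Otherwise $r\ge1$. Let $S_r$ be the set of symmetric matrices of rank at most $r$ and unit Frobenius norm, and set

$$e=(1,\lambda^0)/s(\lambda^0),\qquad w(X)=\sqrt{n/(2l)}\,(0,\mathcal A(X)).$$

Then $(1,\lambda)$ is the sum of $s(\lambda^0)e$ and a multiple of $w(X)$, for some $X\in S_r$.

W.h.p. $\|W(0,\lambda^0)\|\le3s(\lambda^0)$. Hence, for all $X\in S_r$,

$$|\langle e,w(X)\rangle|\le3\sqrt{rn/(2l)}.$$

By (3.2), the cosine of the angle between $e$ and $w(X)$ is at most $5\sqrt{c_0}$ in absolute value. For small $c_0$ and large $n$, this gives $s(\lambda)\ge s_0$. It also shows that $y=\tau_1e+\tau_2w(X)$ with $|\tau_1|,|\tau_2|\le3$.

By [7, Lemma 3.1], $S_r$ has a $\delta$-net with at most $(18/\delta)^{(2n+1)r}$ elements. Take also a $\delta$-net of $[-3,3]$. Replacing $(X,\tau_1,\tau_2)$ by the nearest net points $(X',\tau_1',\tau_2')$ changes $y$ by at most $9\delta$, by (3.2). After normalizing, we obtain a unit vector $y'$ with $\|y-y'\|\le18\delta$.

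For a fixed triple of net points, $y'$ depends only on the compressions of the $W_i$ to the range of $X'$. These are independent of the compressions to $\ker X'$. Conditionally on $y'$, the compression of $W(y')$ to $\ker X'$ is therefore distributed as that of a GOE matrix. By Lemma 3.3 and (3.6),

$$\mathcal N(W(y'),2-\varepsilon)\ge qn-r,$$

except with probability $e^{-c_2n^2}$, where $c_2$ depends only on $\varepsilon$ and $q$.

Now fix $\delta$ so small that (3.1) gives $\|W(y-y')\|_F^2/\varepsilon^2\le qn/3$. The number of triples is at most $\exp(C_\delta c_0l)$, and $l=O(n^2)$. For small $c_0$ the union bound applies and $r\le qn/3$. Then (3.6) yields (3.9).

(b) By conditioning on its random choices, we may assume that the algorithm is deterministic. Let $k=\lfloor pn\rfloor$. The $j$th evaluation reveals $W_ix^j$ for all $i$, and $W(y^j)$, where $y^j=(1,\lambda^j)$. Let $U_j$ be the span of $x^1,\dots,x^j$, and $Y_j$ the span of $y^1,\dots,y^j$.

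The observations are adaptively chosen linear functionals of the isotropic Gaussian vector $(W_0,\dots,W_l)$. Conditionally on them, its component orthogonal to the observed functionals keeps its original distribution.

Suppose that $y^j\notin Y_{j-1}$, and let $e^j$ be its normalized component orthogonal to $Y_{j-1}$. The entries of the compression of $W(e^j)$ to $U_{j-1}^\perp$ are orthogonal to all previously observed functionals. Given the past, this compression is thus distributed as that of a GOE matrix. Complete it with fresh Gaussian entries to a GOE matrix $\widetilde W_j$. If $y^j\in Y_{j-1}$, let $\widetilde W_j$ be an entirely fresh GOE matrix.

Each $\widetilde W_j$ is GOE conditionally on its predecessors, so $\widetilde W_1,\dots,\widetilde W_k$ are independent. For every unit vector $y\in Y_k$, the quadratic form of $W(y)$ agrees on $U_k^\perp$ with that of $\sum_jv_j\widetilde W_j$, for some unit vector $v\in\mathbb R^k$.

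Choose $z$, $\varepsilon>0$ and $q$ such that $z-\varepsilon>a_+$ and $p<q<\mu([z,2])$. A $\delta$-net of the unit sphere in $\mathbb R^k$ needs only $e^{O(n)}$ points. Apply Lemma 3.3 on this net, and then use (3.6) and the first bound in (3.1) for the $\widetilde W_j$. For small $\delta$ we obtain, w.h.p.,

$$\mathcal N\Big(\sum_jv_j\widetilde W_j,\ z-\varepsilon\Big)\ge\frac{p+q}2\,n\quad\text{for all unit }v.$$

Since $\dim U_k\le pn$, it follows that $\mathcal N(W(y),z-\varepsilon)\ge(q-p)n/2$ for all unit $y\in Y_k$. So $H(\lambda^j)$ has at least $(q-p)n/2$ eigenvalues not exceeding $-(z-\varepsilon-a_+)s(\lambda^j)$. ∎

The order $n$ in (b) is sharp, since evaluations at the $n$ coordinate vectors reveal all the data. For $a\le0$, reaching $\mathcal M_+$ thus takes asymptotically at least half as many evaluations as reading the whole problem.

We can now prove the main result.

**Theorem 3.1** *Consider (1.4) under (1.6). There are $c,C>0$, depending only on $a,\alpha,\beta,\rho$, such that w.h.p. the following holds simultaneously for all runs starting at $\lambda^0$.*

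*(I) Let $a>2\sqrt{1+\rho^2}$. Then $\lambda^0$ satisfies SOSC, and $(x^k,\lambda^k)=(0,\lambda^0)$ for all $k\ge1$.*

*(II) Let $a<2\sqrt{1+\rho^2}$, and let $a>2$ or $\alpha>\alpha_*(a)$. Then some multipliers satisfy SOSC, but $\{\lambda^k\}$ converges to a critical multiplier $\lambda^\infty$. For all $k$,*

$$\|\lambda^k-\lambda^\infty\|+\|x^{k+1}\|^2/\sigma_k\le Ce^{-ck/N},$$

*while $\|\lambda^k-\lambda^\infty\|\ge c$ for all $k\le cl/n$.*

*(III) Let $\alpha<\alpha_*(a)$. Then $\mathcal M_+=\emptyset$, the sequence $\{\lambda^k\}$ does not converge, and $\|x^{k+1}\|^2\ge c\sigma_k/N$ for all $k$. If (3.5) also holds, then zero is the unique solution, runs exist, and there is a positive integer $r\le N$ such that, for all $k$,*

$$\|\lambda^k\|\le C,\qquad\|\lambda^{k+r}-\lambda^k\|\ge c,\qquad\|x^{k+1}\|^2\le C\sigma_k.$$

**Proof.** In probability, $\theta(\lambda^0)\to a-2\sqrt{1+\rho^2}$. So (I) follows from Proposition 2.1(a).

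For (II), apply Proposition 2.1(b) with $\hat\lambda$ from Lemma 3.1(a). Then $R\le C$ and $\gamma\ge c$. We also have $\bar\nu\ge c\sqrt N$. For $\beta<\infty$ this follows from $\bar\nu\ge\gamma/R$, and for $\beta=\infty$ from Lemma 3.2. Since $b^2\le CN$, we get $\Gamma\le C\sqrt N$, which gives the upper estimate. The lower estimate follows from Proposition 3.1(a), because $\lambda^\infty\in\mathcal M_+$.

In (III), Lemma 3.1(b) and (2.4) give $\mathcal M_+=\emptyset$ and $t_k\ge c/N$. Suppose that $\lambda^k\to\lambda^\infty$, and set $u^k=x^{k+1}/\|x^{k+1}\|$. Then $h(u^k)=\Delta^k/t_k\to0$. Any accumulation point $u$ satisfies $h(u)=0$ and $H(\lambda^\infty)u=0$, and hence also $f(u)=0$. Thus zero is a critical value of $(f,h)$ on the unit sphere. But $(u,W_0,\dots,W_l)\mapsto(f(u),h(u))$ is a submersion. By the parametric transversality theorem, this event has probability zero.

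Now assume (3.5). By Lemmas 3.1(b) and 3.2, Proposition 2.2 applies with $b^2\kappa^2\le C$. This gives the bounds on $\|\lambda^k\|$ and $\|x^{k+1}\|$. If $\beta<\infty$, it also gives $\|\Delta^k\|\ge c$, and we take $r=1$.

If $\beta=\infty$, take $r=\lfloor c_1l/n\rfloor\ge cN$. Then $\lambda^{k+r}-\lambda^k=\mathcal A(X)$, where

$$X=\sum_{j=k}^{k+r-1}\frac{x^{j+1}(x^{j+1})^{\rm T}}{2\sigma_j}.$$

This matrix has rank at most $r$ and trace at least $cr/N$. Hence $\|X\|_F\ge c\sqrt r/N$, and (3.2) gives $\|\mathcal A(X)\|\ge c$. ∎

In phase III the primal iterates can approach zero only if $\sigma_k\to0$, just as for the quadratic penalty method. Under (3.5) the dual sequence is bounded, so a large safeguarding box never becomes active and does not alter this behavior. Note that phase III does not require an overdetermined system of constraints. It occurs together with (3.5) for any $0<\beta<1$ and $\sqrt{4-2\beta}<a<2$.

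The consequence for sSQP is the following.

**Theorem 3.2** *Consider (1.4) under (1.6), with $\beta>2$. There is $c>0$ such that, w.h.p., every convex sSQP step from $(x,\lambda)$ satisfies*

$$\|x+\tau\xi\|\ge\frac c{\sqrt N}\,\|x\|$$

*in each of these cases:*

*(a) $\alpha<\alpha_*(a)$, and $x$ and $\lambda$ are arbitrary;*

*(b) $x$ is arbitrary, and $\lambda$ is as in Proposition 3.1(a) or (b).*

**Proof.** By Lemma 3.1(b) or Proposition 3.1, $\theta(\lambda)\le-c\,s(\lambda)$. By (3.1), $\|H(\lambda)\|\le C\sqrt N\,s(\lambda)$. By Lemma 3.2, $\nu/b\ge c$. Now apply Lemma 2.1. ∎

Thus, in phase III with $\beta>2$, no sequence of convex sSQP steps from a nonzero point converges superlinearly to zero, however the multipliers and parameters are chosen. In phase II the same bound holds during the first $cl/n$ updates (3.7). If $a<2$, it also holds during the first $pn$ evaluations, for any multiplier strategy.

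The restriction to minimizers of (1.3) matters. The multiplier $\lambda^0$ is almost surely noncritical. By [16], pure sSQP therefore has a superlinear primal-dual rate from $(x^0,\lambda^0)$ in every phase, if $x^0$ is small enough and saddle points of (1.3) are accepted.

That guarantee is lost if sSQP is started from an Aug-L iterate with $x\ne0$. Such an iterate satisfies $H(\lambda)x=0$. So $(\xi,\eta)=(-x/2,0)$ is stationary in (1.3) with $\omega=0$ for every $\sigma$, and this halving step can be repeated indefinitely.

# 4 On the relations between general and fully quadratic problems

We return to (1.1). Let $\bar x$ be a stationary point near which $f''$ and $h''$ are Lipschitz. Assume without loss of generality that $\bar x=0$ and $f(0)=0$, and suppose that $K=\ker h'(0)\ne\{0\}$. Constants in this section depend on the problem.

Let $P$ be the orthogonal projector onto $\ker h'(0)^{\rm T}$, and let $\pi(\lambda)=\pi(0)+P\lambda$ be the projection onto $\mathcal M(0)$. Extend $\theta$ by $\theta(\lambda)=\theta(\pi(\lambda))$. This function is concave, and

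$$|\theta(\lambda')-\theta(\lambda)|\le C\|P(\lambda'-\lambda)\|.$$

The *reduced problem* is the fully quadratic problem

$$\text{minimize }\tfrac12\langle H(\pi(0))\xi,\xi\rangle\quad\text{subject to }\tfrac12Ph''(0)[\xi,\xi]=0,\quad\xi\in K. \tag{4.1}$$

If (4.1) satisfies the growth condition, then so does (1.1). Otherwise there would be $x^j\to0$ with $f(x^j)+j\|h(x^j)\|<\|x^j\|^2/j$. Since $L(x,\pi(0))=O(\|x\|^2)$, this forces $h(x^j)=o(\|x^j\|^2)$. An accumulation point of $x^j/\|x^j\|$ would then be feasible in (4.1) with a nonpositive objective value.

Assume (1.7), and fix a small closed ball $U$ around zero on which it holds and the second derivatives are Lipschitz. We also require that $(I-P)h'(x):K^\perp\to\operatorname{im}h'(0)$ be invertible for all $x\in U$. A *local run* is a sequence obeying (1.2), with $x^{k+1}\in U$ and

$$\|\nabla L_{\sigma_k}(x^{k+1},\lambda^k)\|\le\varepsilon_k,\qquad\nabla^2L_{\sigma_k}(x^{k+1},\lambda^k)\succeq-\varepsilon_kI,\qquad L_{\sigma_k}(x^{k+1},\lambda^k)\le f(\bar x). \tag{4.2}$$

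A minimizer over $U$ that lies in the interior of $U$ satisfies (4.2) with $\varepsilon_k=0$. The next lemma replaces (2.1).

**Lemma 4.1** *For every $R$ there is $C$ with the following property. Consider an iteration of a local run with $\|\lambda^k\|,\sigma_k,\varepsilon_k\le R$. Write $x=x^{k+1}$, $\lambda^+=\lambda^{k+1}$ and $\zeta=\varepsilon_k+\|h(x)\|+\|x\|^2$. Then*

$$\|\Delta^k\|\le C,\qquad t_k\le C\|\Delta^k\|, \tag{4.3}$$

$$\|\lambda^+-\pi(\lambda^+)\|\le C(\|x\|+\varepsilon_k),\qquad\|P\Delta^k\|\le Ct_k, \tag{4.4}$$

$$\theta(\lambda^+)\ge-C(t_k+\|x\|+\varepsilon_k), \tag{4.5}$$

$$\theta(\lambda^+)\|x\|\le C\zeta,\qquad L(x,\lambda^+)\le C\zeta\|x\|. \tag{4.6}$$

**Proof.** The last condition in (4.2), together with (1.7), gives $\gamma t_k+\|\Delta^k\|^2\le2(\kappa+R)\|\Delta^k\|$. This proves (4.3), and shows that $\lambda^+$ is bounded.

We have $\|\nabla L(x,\lambda^+)\|\le\varepsilon_k$ and $\nabla L(0,\lambda^+)=h'(0)^{\rm T}(\lambda^+-\pi(\lambda^+))$. Since $h'(0)^{\rm T}$ is injective on $\operatorname{im}h'(0)$, the first estimate in (4.4) follows. The second holds because $Ph(x)=O(\|x\|^2)$.

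Take a unit vector $\xi\in K$. By the choice of $U$, there is $\xi'=\xi+O(\|x\|)$ with $(I-P)h'(x)\xi'=0$. Then $h'(x)\xi'=Ph'(x)\xi'=O(\|x\|)$. By (4.4),

$$\nabla^2L_{\sigma_k}(x,\lambda^k)=\nabla^2L(0,\pi(\lambda^+))+\frac1{\sigma_k}h'(x)^{\rm T}h'(x)+O(\|x\|+\varepsilon_k).$$

Evaluating this form at $\xi'$ gives (4.5).

Now write $x=\xi+w$, with $\xi\in K$ and $w\perp K$. Then

$$\|w\|\le C\|h'(0)x\|\le C(\|h(x)\|+\|x\|^2). \tag{4.7}$$

Let $\varphi=L(\cdot,\lambda^+)$. Then $\varphi(0)=0$ and $\langle\varphi'(0),\xi\rangle=0$. Taylor expansion and (4.4) give

$$\langle\varphi'(x),\xi\rangle=\langle H(\pi(\lambda^+))\xi,\xi\rangle+O(\zeta\|\xi\|).$$

Hence $\theta(\lambda^+)\|\xi\|\le C\zeta$, and (4.7) yields the first estimate in (4.6). Taylor expansion also gives

$$\langle\varphi'(x),x+w\rangle-2\varphi(x)=\langle\varphi''(0)x,w\rangle+O(\|x\|^3),$$

which yields the second. ∎

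The following theorem says that, when the method converges, the value of $\theta$ at the limit is approximately the positive part of its initial value.

**Theorem 4.1** *Let the assumptions of this section hold.*

*(a) Suppose that $\theta<0$ on $\mathcal M(\bar x)$. Then no local run with bounded $\{\sigma_k\}$ and $\varepsilon_k\to0$ has a convergent dual sequence. If the dual sequence of such a run is bounded, then $\liminf_k\|h(x^{k+1})\|/\sigma_k>0$.*

*(b) Suppose that some multiplier satisfies SOSC. For every $\lambda^0$ there are $E_0,C>0$ with the following property. If*

$$E:=\sup_k\sigma_k+\sum_k\varepsilon_k^2/\sigma_k\le E_0,$$

*then local runs from $\lambda^0$ exist, and each converges to a point $(\bar x,\lambda^\infty)$ with $\lambda^\infty\in\mathcal M(\bar x)$ and*

$$\big|\theta(\lambda^\infty)-\max\{0,\theta(\lambda^0)\}\big|\le CE^{1/3}. \tag{4.8}$$

*If $\theta(\lambda^0)\le0$, then $\lambda^\infty$ is within $CE^{1/3}$ of a critical multiplier.*

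**Proof.** (a) Suppose that $\{\lambda^k\}$ is bounded and $\Delta^k\to0$ along a subsequence. By (4.3), $t_k\to0$ and $x^{k+1}\to0$ along it. By (4.5), any accumulation point of the corresponding $\lambda^{k+1}$ has $\theta\ge0$. This contradiction proves both claims.

(b) Fix $\hat\lambda\in\mathcal M(0)$ with $\hat\theta=\theta(\hat\lambda)>0$, choosing $\hat\lambda=\pi(\lambda^0)$ if $\theta(\lambda^0)>0$. By Taylor expansion and (4.7),

$$L(x,\hat\lambda)\ge\frac{\hat\theta}2\|x\|^2-C\|x\|(\|h(x)\|+\|x\|^2)\quad\text{on }U.$$

Assume inductively that $\|\lambda^k-\hat\lambda\|^2\le\|\lambda^0-\hat\lambda\|^2+1$. Then (4.3) gives $\|x^{k+1}\|\le C\sqrt E$. The proof of (4.3) applies equally to a minimizer over $U$. For small $E_0$ such a minimizer is therefore interior, so the next iterate exists.

Put $e_k=\varepsilon_k^2/\sigma_k+\sigma_k\|\Delta^k\|^2$. Subtract the bound on $L(x^{k+1},\hat\lambda)$ from the second estimate in (4.6), divide by $\sigma_k$, and use Young's inequality. For small $E_0$ we get

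$$\langle\lambda^{k+1}-\hat\lambda,\Delta^k\rangle\le-\frac{\hat\theta}4t_k+Ce_k, \tag{4.9}$$

and consequently

$$\|\lambda^{k+1}-\hat\lambda\|^2\le\|\lambda^k-\hat\lambda\|^2-\frac12\|\Delta^k\|^2-\frac{\hat\theta}2t_k+C\frac{\varepsilon_k^2}{\sigma_k}.$$

Summing these inequalities completes the induction and gives

$$\sum_k(\|\Delta^k\|^2+t_k)\le C,\qquad\sum_ke_k\le CE.$$

In particular $x^k\to0$ and $\varepsilon_k\to0$. By (4.4), $\{\lambda^k\}$ converges to some $\lambda^\infty\in\mathcal M(0)$. By (4.5), $\theta(\lambda^\infty)\ge0$.

Let $z=E^{1/3}$, and suppose that $\theta(\lambda^{k+1})\ge z$. Since $\|x^{k+1}\|\le C\sqrt E$, the quadratic term in the first estimate of (4.6) can be absorbed into its left-hand side. This gives $t_k\le Ce_k/z^2$. Using (4.4) and the Lipschitz property of $\theta$, we obtain

$$\max\{\theta(\lambda^{k+1}),z\}\le\max\{\theta(\lambda^k),z\}+Ce_k/z^2.$$

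This inequality is trivial if $\theta(\lambda^{k+1})<z$, so it holds for every $k$. Summation gives $\theta(\lambda^\infty)\le\max\{0,\theta(\lambda^0)\}+Cz$.

It remains to prove the lower bound in (4.8) when $\theta(\lambda^0)>0$. By (4.4),

$$|\langle(I-P)(\lambda^{k+1}-\hat\lambda),\Delta^k\rangle|\le C(\|x^{k+1}\|+\varepsilon_k)\|\Delta^k\|\le\frac{\hat\theta}4t_k+Ce_k.$$

So (4.9) implies $\langle P(\lambda^{k+1}-\hat\lambda),P\Delta^k\rangle\le Ce_k$. Thus $\|P(\lambda^k-\hat\lambda)\|^2$, which is initially zero, increases by at most $Ce_k$ at iteration $k$. It follows that $\|\lambda^\infty-\pi(\lambda^0)\|^2\le CE$, which completes the proof of (4.8).

Finally, let $\theta(\lambda^0)\le0$. For small $E_0$ we have $\theta(\lambda^\infty)\le\hat\theta/2$. By concavity,

$$\theta(\lambda^\infty+\tau(\lambda^\infty-\hat\lambda))\le\theta(\lambda^\infty)-\tau\hat\theta/2\qquad(\tau\ge0).$$

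The left-hand side therefore vanishes for some $\tau\in[0,2\theta(\lambda^\infty)/\hat\theta]$. The corresponding multiplier is critical. ∎

Exact criticality cannot be asserted in (b). Take $f(x)=x^3$, $h(x)=x^2$ and $\lambda^0<0$. The only critical multiplier is zero. For small $\sigma_0$, the minimizer $x^1$ over $U$ is negative, and $\lambda^1=-3x^1/2>0$. Since the dual sequence is nondecreasing, its limit is noncritical.

**Corollary 4.1** *Consider problems (1.1) with locally Lipschitz second derivatives and nonrandom first derivatives at a stationary point $\bar x$. Suppose that their reduced problems, written in orthonormal bases, have the distribution (1.4). Let (1.6) hold with $n$, $l$, $\lambda^0$ replaced by $\dim K$, $\operatorname{rank}P$, $P\lambda^0$. Then the following holds w.h.p.*

*In phases I and II, all local runs with sufficiently small $E$ converge. The limiting multiplier satisfies SOSC in phase I, and is within $O(E^{1/3})$ of a critical multiplier in phase II. In phase III, under (3.5), no local run with bounded $\{\sigma_k\}$ and $\varepsilon_k\to0$ has a convergent dual sequence.*

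**Proof.** The value $\theta(\lambda)$ for (1.1) equals the value $\theta(P\lambda)$ for (4.1), and the growth condition passes from (4.1) to (1.1). Apply Lemmas 3.1 and 3.2, the limit $\theta(\lambda^0)\to a-2\sqrt{1+\rho^2}$, and Theorem 4.1. ∎

For example, let $f'(\bar x)=0$ and let $h'(\bar x)$ be any fixed rank-deficient matrix. The distributional assumption then holds if $f''(\bar x)-aI$ and the $h_i''(\bar x)$ are independent GOE matrices, scaled to have off-diagonal variance $1/\dim K$. The higher-order terms may be arbitrary.

# 5 Concluding remarks

On Gaussian fully quadratic problems, the Aug-L method converges to a multiplier satisfying SOSC only when it starts at one. Otherwise, an explicit threshold decides whether its dual sequence converges to a critical multiplier or fails to converge. For $\beta>2$, convex sSQP steps cannot restore a superlinear rate below this threshold. Above it, when $a<2$, reaching a multiplier satisfying SOSC takes a fixed fraction of the evaluations needed to read the entire problem. These results favor globalization strategies that accept saddle points of the sSQP subproblem and do not rely solely on the Aug-L multiplier.

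We have not treated the boundaries between the phases, non-Gaussian data, or inequality constraints. The global behavior of sSQP with nonconvex subproblems is also not determined here.
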